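# A Short Proof of the Central Limit Theorem for Adaptive Control Variates

Claude

*Autonomous unpublished manuscript*

**Abstract**

An adaptive control variate estimator tunes a parameter on the same samples that it averages. Kim and Henderson proved that, under smoothness and moment conditions, such an estimator is asymptotically a mixture of normals when the parameter converges almost surely to a possibly random limit. Their proof rests on a martingale central limit theorem with random limiting variance. We give a short proof of the full result, including unbiasedness and convergence of the scaled variance, that uses no martingale limit theorem. We stop the adaptation at a fixed step, apply the i.i.d. central limit theorem to the remaining terms, and bound the resulting error by a second moment calculation. The proof uses their Lipschitz and moment conditions on a bounded parameter set. It does not use their uniform integrability condition, and the parameter need only converge in probability.

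## 1 Introduction

Let $X$ be a random variable whose mean $\mu$ is to be computed by simulation, and let $h(Y,\theta)$ be a control variate with mean zero for each value of a parameter $\theta$. Write $v(\theta)$ for the variance of $X-h(Y,\theta)$. An adaptive estimator draws samples in batches of size $m$. It evaluates batch $k$ at a parameter $\theta_{k-1}$ learned from the earlier batches, and reports the average $\mu_n$ over $n$ batches.

The main result of Kim and Henderson [2004, Theorem 9] describes this estimator when $\theta_n$ is produced by stochastic approximation and converges a.s. to some $\theta^*$. Under their assumptions A1–A5, recalled below, $\sqrt{mn}(\mu_n-\mu)$ converges in distribution to a normal mixture with mixing variance $v(\theta^*)$. In addition, $\mu_n$ is unbiased and $mn\operatorname{var}\mu_n\to Ev(\theta^*)$. The limit $\theta^*$ may be random, since different runs can settle at different critical points of $v$. See also Kim and Henderson [2007]; our numbering of their results follows the 2004 manuscript.

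Their proof obtains continuity of $v$ from a theorem on interchanging derivatives and expectations. It then verifies the three hypotheses of a martingale central limit theorem of Liptser and Shiryayev [1989], including a conditional Lindeberg condition. Related work takes the same route. Lapeyre and Lelong [2011, Theorem 2.3], building on Arouna [2004], apply a martingale central limit theorem for a deterministic parameter limit, assuming moments of order greater than two. Delyon and Portier [2018, Theorem 1] treat adaptive importance sampling through Hall and Heyde [1980, Corollary 3.1]. In these arguments it is the martingale theorem that produces the limit law.

We replace that theorem by a direct comparison. The obvious candidate for comparison is the estimator that uses $\theta^*$ throughout. However, a random $\theta^*$ depends on the samples being averaged, so the terms of that estimator need not be independent or unbiased. We use instead the estimator that *stops adapting at step $j$*. Given the first $j$ batches, its remaining terms are i.i.d., and its difference from the true estimator is a sum of orthogonal terms. We let $n\to\infty$ and then $j\to\infty$.

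The ingredients have precedents. The closest is the analysis of a two-stage estimator in Kim and Henderson [2004, Theorems 17 and 18]. It combines a conditional i.i.d. central limit theorem with a mean square comparison, in a setting where $\theta^*$ is independent of the samples being averaged. Comparisons with a fixed "oracle" parameter also appear in the study of adaptive experiments, alongside martingale limit theorems; see Saco [2026] and Leiner et al. [2026]. Roberts and Rosenthal [2007] compare adaptive Markov chains with chains whose adaptation is frozen. Separating off a fixed initial segment to obtain independence from the past goes back at least to Rényi [1958], and is also used in proofs of the stable martingale central limit theorem. The iterated limit is the device of Billingsley [1999, Theorem 3.2]. Our contribution is to show that these elementary ideas suffice for the fully adaptive estimator with a random limit.

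Section 2 lists the assumptions and derives the one estimate that we need. Section 3 proves the main theorem. Section 4 applies the same estimate to the two-stage estimator, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\Rightarrow$ denotes convergence in distribution.

## 2 Preliminaries

Let $\Theta\subset\mathcal U\subset\mathbb R^p$, where $\mathcal U$ is bounded and open, and let $h$ be a measurable real-valued function. Put
$$X(\theta)=X-h(Y,\theta),\qquad v(\theta)=\operatorname{var}X(\theta).$$
The following assumptions are those of Kim and Henderson. In them, $y$ ranges over a set that contains $Y$ with probability one.

**Assumption A1** $\Theta$ is compact, and each $h(y,\cdot)$ is continuously differentiable on $\mathcal U$.

**Assumption A2** $EX^2<\infty$, and for every $\theta\in\mathcal U$ we have $Eh^2(Y,\theta)<\infty$ and $Eh(Y,\theta)=0$.

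**Assumption A3** $|h(y,\theta)-h(y,\theta')|\le K(y)\|\theta-\theta'\|$ for all $\theta,\theta'\in\mathcal U$.

**Assumption A4** $E\big(K(Y)[1+\sup_{\theta\in\mathcal U}|X(\theta)|]\big)<\infty$.

Their Assumption A5 asks that the variables $X^2(\theta)$ be uniformly integrable over some neighborhood of each possible value of $\theta^*$. We do not use A5, and A1 serves only to set up their algorithm.

Define
$$W=2K(Y)\sup_{\theta\in\mathcal U}|X(\theta)|,\qquad L=EW.$$
By A4, $L$ is finite.

**Lemma 1** *Under A2–A4, for all $\theta,\theta'\in\mathcal U$,*
$$E[X(\theta)-X(\theta')]^2\le L\|\theta-\theta'\|\qquad\text{and}\qquad |v(\theta)-v(\theta')|\le L\|\theta-\theta'\|.$$
*In particular, $v$ is bounded on $\mathcal U$.*

**Proof.** Let $a=X(\theta)$ and $b=X(\theta')$. Both $(a-b)^2$ and $|a^2-b^2|$ are at most $|a-b|(|a|+|b|)$, which by A3 is at most $W\|\theta-\theta'\|$. Take expectations, noting that $v(\theta)-v(\theta')=E(a^2-b^2)$ because $Ea=Eb=\mu$. Finally, $v$ is finite by A2 and is Lipschitz on a bounded set, so it is bounded. ■

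**Remark 1** The same calculation shows that $\sup_{\theta\in\mathcal U}X^2(\theta)\le X^2(\theta')+W\operatorname{diam}\mathcal U$ for any fixed $\theta'\in\mathcal U$. The right side is integrable, so A5 is a consequence of A2–A4.

We also need the two classical facts that make up the usual proof of the i.i.d. central limit theorem; see Billingsley [1995, Sections 26 and 27].

**Theorem 2**

*(i) If $\varphi$ is the characteristic function of a random variable with mean $0$ and variance $\sigma^2\in[0,\infty)$, then $\varphi(t/\sqrt n)^n\to e^{-t^2\sigma^2/2}$ for every real $t$.*

*(ii) If $Ee^{itZ_n}\to Ee^{itZ}$ for every real $t$, then $Z_n\Rightarrow Z$.*

## 3 Stochastic Approximation

Fix $m\ge1$ and a filtration $(\mathcal F_k:k\ge0)$. For $k\ge1$, batch $k$ consists of $m$ i.i.d. copies $(X_{k,r},Y_{k,r})$, $r=1,\dots,m$, of $(X,Y)$. It is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$. For $k\ge0$, the parameter $\theta_k$ is $\mathcal F_k$-measurable and takes values in $\mathcal U$. The estimator is
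$$\mu_n=\frac1{mn}\sum_{k=1}^n\sum_{r=1}^m\big[X_{k,r}-h(Y_{k,r},\theta_{k-1})\big].$$

Kim and Henderson take $m\ge2$ and
$$\theta_k=\Pi_\Theta\big(\theta_{k-1}-a_{k-1}g_{k-1}(\theta_{k-1})\big),$$
where $\Pi_\Theta$ projects onto $\Theta$, $a_{k-1}$ is a step size, and $g_{k-1}$ is the gradient in $\theta$ of the sample variance of batch $k$. This rule fits our setting, and any a.s. limit of its iterates lies in the compact set $\Theta\subset\mathcal U$. The following theorem therefore contains their Theorem 9.

**Theorem 3** *Assume A2–A4, and suppose that $\theta_n\to\theta^*$ in probability for some $\mathcal U$-valued random vector $\theta^*$. Then $E\mu_n=\mu$ for every $n$, and as $n\to\infty$,*
$$mn\operatorname{var}\mu_n\to Ev(\theta^*)\qquad\text{and}\qquad\sqrt{mn}\,(\mu_n-\mu)\Rightarrow Z.$$
*Here $Z=v^{1/2}(\theta^*)N$ with $N$ standard normal and independent of $\theta^*$, so that $Ee^{itZ}=Ee^{-t^2v(\theta^*)/2}$.*

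**Proof.** Let $\epsilon_k=E\|\theta_k-\theta^*\|$. Since $\mathcal U$ is bounded, $\epsilon_k\to0$. Set
$$\zeta_k(\theta)=\frac1{\sqrt m}\sum_{r=1}^m\big[X_{k,r}-h(Y_{k,r},\theta)-\mu\big],\qquad S_n=\sqrt{mn}\,(\mu_n-\mu)=\frac1{\sqrt n}\sum_{k=1}^n\zeta_k(\theta_{k-1}).$$
Let $\alpha,\beta$ be $\mathcal F_{k-1}$-measurable with values in $\mathcal U$. Batch $k$ is independent of $\mathcal F_{k-1}$, so we may treat $\alpha$ and $\beta$ as constants when conditioning on $\mathcal F_{k-1}$. Then A2 and Lemma 1 give
$$E\zeta_k^2(\alpha)=Ev(\alpha)<\infty,\qquad E[\zeta_k(\alpha)\mid\mathcal F_{k-1}]=0,\qquad E[\zeta_k(\alpha)-\zeta_k(\beta)]^2\le L\,E\|\alpha-\beta\|.\tag{1}$$
By the middle identity, such terms are orthogonal for different $k$. Hence $ES_n=0$ and, by Lemma 1,
$$ES_n^2=\frac1n\sum_{k=1}^nEv(\theta_{k-1})\to Ev(\theta^*).$$
This proves the claims about the mean and the variance.

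Now fix $j\ge1$ and stop the adaptation at step $j$. That is, for $n>j$ let
$$T_{n,j}=\sqrt{j/n}\;S_j+\frac1{\sqrt n}\sum_{k=j+1}^n\zeta_k(\theta_j).$$
For $k>j$, both $\theta_{k-1}$ and $\theta_j$ are $\mathcal F_{k-1}$-measurable. Orthogonality and (1) therefore give
$$E(S_n-T_{n,j})^2=\frac1n\sum_{k=j+1}^nE[\zeta_k(\theta_{k-1})-\zeta_k(\theta_j)]^2\le\frac Ln\sum_{k=j+1}^n(\epsilon_{k-1}+\epsilon_j)\to L\epsilon_j\tag{2}$$
as $n\to\infty$.

The batches after the $j$th are i.i.d. and independent of $\mathcal F_j$. Writing $\varphi_\theta$ for the characteristic function of $\zeta_1(\theta)$, we get, for real $t$,
$$Ee^{itT_{n,j}}=E\Big[e^{it\sqrt{j/n}\,S_j}\;\varphi_{\theta_j}(t/\sqrt n)^{n-j}\Big]\to Ee^{-t^2v(\theta_j)/2}\tag{3}$$
as $n\to\infty$. Indeed, the integrand has modulus at most 1, and it converges at each sample point by Theorem 2(i), since $j$ is fixed and $\varphi_{\theta_j}(t/\sqrt n)\to1$.

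Finally,
$$\big|Ee^{itS_n}-Ee^{-t^2v(\theta^*)/2}\big|\le|t|\,E|S_n-T_{n,j}|+\big|Ee^{itT_{n,j}}-Ee^{-t^2v(\theta_j)/2}\big|+\frac{t^2}2E|v(\theta_j)-v(\theta^*)|.$$
By (2), (3) and Lemma 1, the upper limit of the right side as $n\to\infty$ is at most $|t|\sqrt{L\epsilon_j}+t^2L\epsilon_j/2$. The left side does not depend on $j$. Letting $j\to\infty$ shows that it tends to 0, and Theorem 2(ii) gives $S_n\Rightarrow Z$. ■

The proof does not require $\theta^*$ to be deterministic, to minimize $v$, or to satisfy $v(\theta^*)>0$. It needs no rate of convergence for $\theta_n$.

**Remark 2** Strong consistency also follows from (1), under A2–A4 and whether or not $\theta_n$ converges. The variables $\zeta_k(\theta_{k-1})$ are centered and uncorrelated, with uniformly bounded second moments. The averages of any such sequence tend to 0 a.s. [Chung, 1974, Theorem 5.1.2], so $\mu_n\to\mu$ a.s.

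## 4 Sample Average Approximation

The second estimator of Kim and Henderson computes a parameter $\hat\theta_n$ from a pilot sample. It then uses an independent sample of i.i.d. copies $(X_k,Y_k)$ of $(X,Y)$ to form
$$\hat\mu_n=\frac1n\sum_{k=1}^n\big[X_k-h(Y_k,\hat\theta_n)\big].$$
The central limit theorem in their Theorem 18 assumes A1–A3 and $EK^2(Y)<\infty$. These conditions imply A4, by the Cauchy–Schwarz inequality and the bound $\sup_\theta|X(\theta)|\le|X(\theta')|+K(Y)\operatorname{diam}\mathcal U$. Lemma 1 shows that A4 is enough. Apart from the use of that lemma, the argument below is essentially theirs.

**Theorem 4** *Assume A2–A4. Suppose that $\hat\theta_n\to\theta^*$ in probability, all of these vectors taking values in $\mathcal U$, and that each $\hat\theta_n$ is independent of the sample used in $\hat\mu_n$. Then $\sqrt n(\hat\mu_n-\mu)\Rightarrow Z$, with $Z$ as in Theorem 3.*

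**Proof.** The law of $\hat\mu_n$ is unchanged if we use a sample that is independent of $\theta^*$ and of the whole sequence $(\hat\theta_n)$, so assume that we do. Define $\zeta_k$ and $\varphi_\theta$ as before with $m=1$, and let $R_n(\theta)=n^{-1/2}\sum_{k=1}^n\zeta_k(\theta)$. Then $\sqrt n(\hat\mu_n-\mu)=R_n(\hat\theta_n)$. Conditioning on $(\hat\theta_n,\theta^*)$ and applying Lemma 1 gives
$$E[R_n(\hat\theta_n)-R_n(\theta^*)]^2\le L\,E\|\hat\theta_n-\theta^*\|\to0.$$
By Theorem 2(i) and bounded convergence,
$$Ee^{itR_n(\theta^*)}=E\big[\varphi_{\theta^*}(t/\sqrt n)^n\big]\to Ee^{itZ}.$$
Hence $Ee^{itR_n(\hat\theta_n)}\to Ee^{itZ}$, and Theorem 2(ii) applies. ■

## 5 Final Remarks

Martingale central limit theorems must handle increments whose conditional laws change at every step, which is why they require a Lindeberg-type condition. Here the conditional law changes only through a convergent parameter, and Lemma 1 controls the effect of that change in mean square. Once the parameter is frozen, the limit in (3) concerns one distribution at a time, so no uniform control of tails is needed. The mixture appears when we average over $\theta_j$.

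As in the original theorem, convergence of the parameter is a hypothesis. Sufficient conditions for the stochastic approximation iterates to converge are given in Kim and Henderson [2004, Corollary 13].
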